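# Fast Monte Carlo Low-Rank Approximation: A Short Analysis of the Constant Time SVD Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix $A$ that is too large to decompose can still be approximated by a matrix of rank at most $k$ using a small random sample of its entries. The ConstantTimeSVD algorithm of Drineas, Kannan, and Mahoney samples columns of $A$, samples rows of the result, and decomposes only the small matrix that remains. Their main theorem states that the approximation $D^*$ described by the output satisfies
$$\|A-D^*\|_\xi^2\le\min_{\operatorname{rank}(D)\le k}\|A-D\|_\xi^2+\epsilon\|A\|_F^2,\qquad \xi=2,F,$$
with high probability. A short, self-contained proof of this theorem is given, for the same algorithm and for both norms at once. The proof does not orthonormalize the computed vectors, nor does it need them to be nearly orthonormal. Instead, one elementary inequality carries the error from $A$ down to the small matrix, where it can be computed exactly. The argument also lowers the sufficient number of sampled rows and columns from $O(k^2/\epsilon^4)$ to $O(k^{4/3}/\epsilon^2)$ for the Frobenius norm, and from $O(1/\epsilon^4)$ to $O(1/\epsilon^2)$ for the spectral norm.

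## 1 Introduction

We study two sampling algorithms for approximating a large matrix $A\in\mathbb R^{m\times n}$ by a matrix of low rank, both analyzed by Drineas, Kannan, and Mahoney [7]. The LinearTimeSVD algorithm forms a matrix $C$ from $c$ rescaled random columns of $A$ and projects $A$ onto the leading left singular vectors of $C$. The ConstantTimeSVD algorithm goes on to form a matrix $W$ from $w$ rescaled random rows of $C$. It multiplies the leading right singular vectors of $W$ by $C$, rescales them to obtain a matrix $\tilde H$, and approximates $A$ by $\tilde H\tilde H^TA$. The guarantee for this second algorithm, Theorem 5 of [7], is the main theorem of that paper.

The difficulty is that $\tilde H\tilde H^T$ is not a projection. The proof in [7] replaces it by the orthogonal projection with the same range and pays for the replacement. It then analyzes that projection separately in each norm, using perturbation theorems for singular values. This takes twelve lemmas.

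In this paper we keep $\tilde H\tilde H^T$ as it is. It has the form $CGC^T$, where $G$ is a truncated pseudoinverse of $W^TW$, and
$$(I-CGC^T)\,C=C\,(I-GC^TC). \tag{1}$$
Write this as $LC=CR$. Sampling columns nearly preserves the effect of a multiplier on the left, and sampling rows nearly preserves the effect of a multiplier on the right. The proof is therefore the chain
$$\|LA\|\approx\|LC\|=\|CR\|\approx\|WR\|\approx\|W-W_k\|\approx\|C-C_k\|\approx\|A-A_k\|,$$
where $X_k$ is a best rank $k$ approximation to $X$. Four of the five approximations are instances of a single inequality, Lemma 1, and the remaining one is a direct computation. The only outside results used are the optimality of the truncated SVD and the scalar bounded differences inequality. The resulting sample sizes are compared with those of [7] in Figure 1.

| Norm | LinearTimeSVD ([7] and Theorem 2) | ConstantTimeSVD ([7]) | ConstantTimeSVD (Theorem 3) |
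|---|---|---|---|
| spectral | $1/\epsilon^2$ | $1/\epsilon^4$ | $1/\epsilon^2$ |
| Frobenius | $k/\epsilon^2$ | $k^2/\epsilon^4$ | $k^{4/3}/\epsilon^2$ |

*Figure 1: Sufficient sample sizes, up to constants, at a fixed failure probability.*

Several of our ingredients come from earlier work. Sampling twice by squared lengths is due to Frieze, Kannan, and Vempala [9], and the linear time algorithm goes back to [5]. Theorem 1 and its method of proof are from [6]. The preservation of the Frobenius norm under sampling and the formula for $\tilde H^T\tilde H-I$ appear in [7], and each is rederived here in a line. For orthogonal projections, Lemma 1 is a standard estimate. It is implicit in Section 4.3 of [7], and it is an additive form of *projection-cost preservation* [8, 4]; see Bakshi and Woodruff [1], and see Musco and Musco [12] for the trace argument. Our contribution is to apply this estimate to the matrices $L$ and $R$ of (1), which need not be projections, and to observe that the terms linear in the sampling error cancel in $R^TR$ and in $R^TW^TWR$.

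In other related work, Bakshi and Woodruff [1] and Chepurko et al. [2] chain column and row sketches that preserve projection costs. Their algorithms are different: they return from the small matrix to the large one through additional regression or orthogonalization steps. Tang [13] analyzes a variant of the algorithm of [9], building on the original analysis and on approximate orthonormality. Chia et al. [3] approximate a function of $AA^T$ by a matrix of the form $Cg(W^TW)C^T$. Their passage between $CC^T$ and $C^TC$ is the same standard algebra as (1). Their theorem assumes Lipschitz functions, so it does not directly cover the sharp truncation used here. We know of no earlier proof of the guarantee for ConstantTimeSVD that avoids approximate orthonormality or gives the last column of Figure 1.

Section 2 collects the background, with proofs. Section 3 recovers the linear time theorem of [7]; it is not needed later. Section 4 proves the main theorem, and Section 5 discusses it.

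## 2 Review of Relevant Background

### 2.1 Review of Linear Algebra

We write $X^{(i)}$ and $X_{(j)}$ for the columns and rows of $X$, and $|x|$ for Euclidean length. The singular values of $X$, padded with zeros, are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. We use freely that
$$\|X\|_F^2=\mathbf{Tr}(X^TX),\qquad \|X\|_2^2=\|X^TX\|_2=\|XX^T\|_2,$$
and that $\|X\|_2\le\|X\|_F$ and $\|XY\|_F\le\|X\|_2\|Y\|_F$.

Let $X_k$ be the SVD of $X$ truncated to its first $k$ terms. The Eckart–Young–Mirsky theorem [10] states that $\|X-X_k\|_\xi\le\|X-D\|_\xi$ for $\xi=2,F$ and every $D$ of rank at most $k$.

Throughout, we fix an integer $k\ge1$ and a norm $\xi\in\{2,F\}$, and we set
$$\kappa=k\ \text{ if }\xi=F,\qquad\qquad \kappa=1\ \text{ if }\xi=2.$$

### 2.2 Review of Matrix Multiplication

To *sample $c$ columns* of $A$ with probabilities $\{p_i\}$ is to draw $i_1,\dots,i_c$ independently from that distribution and to form the matrix $C$ with $C^{(t)}=A^{(i_t)}/\sqrt{cp_{i_t}}$. Rows are sampled in the same way.

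We use McDiarmid's inequality [11]. If $f$ is a function of $c$ independent random variables, and changing any one of them changes $f$ by at most $b$, then $\mathbf{Pr}[f>\mathbf Ef+s]\le\exp(-2s^2/(cb^2))$ for every $s>0$.

**Theorem 1** ([6]). *Let $A\ne0$, $\beta\in(0,1]$, and $\delta\in(0,1)$. Form $C$ by sampling $c$ columns of $A$ with probabilities $p_i\ge\beta|A^{(i)}|^2/\|A\|_F^2$. Put $f=\|AA^T-CC^T\|_F$ and $\eta=1+\sqrt{(8/\beta)\log(1/\delta)}$. Then*
$$\mathbf Ef\le\frac{\|A\|_F^2}{\sqrt{\beta c}},\qquad \mathbf{Pr}\left[f>\frac{\eta\|A\|_F^2}{\sqrt{\beta c}}\right]\le\delta .$$
*If $\beta=1$, then also $\|C\|_F=\|A\|_F$.*

*Proof:* Scale so that $\|A\|_F=1$. The matrix $CC^T$ is the average of the $c$ independent matrices $X_t=A^{(i_t)}(A^{(i_t)})^T/p_{i_t}$, each of mean $AA^T$. The norm $\|X_t\|_F=|A^{(i_t)}|^2/p_{i_t}$ has mean $1$ and is at most $1/\beta$. Adding variances gives
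$$(\mathbf Ef)^2\le\mathbf E[f^2]\le\frac1c\,\mathbf E\|X_1\|_F^2\le\frac1{\beta c}.$$
Changing one index changes $f$ by at most $2/(\beta c)$. McDiarmid's inequality with $s=(\eta-1)/\sqrt{\beta c}$ thus bounds the stated probability by $\exp(-\beta(\eta-1)^2/2)\le\delta$. Finally, if $\beta=1$ then $p_i=|A^{(i)}|^2$, so every column of $C$ has squared length $1/c$. ◇

### 2.3 Review of Projection-Cost Preservation

We state the usual comparison for an arbitrary square matrix $M$ in place of a projection. Define
$$\mu(M)=\|M^TM-I\|_F\ \text{ if }\xi=F,\qquad\qquad \mu(M)=\|M^TM\|_2\ \text{ if }\xi=2.$$
Since $\mu(M)$ depends only on the singular values of $M$, we have $\mu(M^T)=\mu(M)$. If $P$ is an orthogonal projection of rank at most $k$, then $\|P\|_F\le\sqrt k$ and $\|I-P\|_2\le1$. Hence, by the triangle inequality,
$$M^TM=I-P+D\quad\Longrightarrow\quad\mu(M)\le\sqrt\kappa+\|D\|_F. \tag{2}$$
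In particular, $\mu(I-P)\le\sqrt\kappa$.

**Lemma 1.** *Let $X$ and $Y$ each have $d$ rows. Put $\tau=\|X\|_F^2-\|Y\|_F^2$ if $\xi=F$, and $\tau=0$ if $\xi=2$. Then for every $M\in\mathbb R^{d\times d}$,*
$$\Big|\,\|MX\|_\xi^2-\|MY\|_\xi^2-\tau\,\Big|\le\mu(M)\,\|XX^T-YY^T\|_F. \tag{3}$$
*If $\|X\|_F=\|Y\|_F$, then $\tau=0$ and*
$$\|Y-Y_k\|_\xi^2\le\|X-X_k\|_\xi^2+\sqrt\kappa\,\|XX^T-YY^T\|_F. \tag{4}$$

*Proof:* Let $N=XX^T-YY^T$. For $\xi=F$, the left side of (3) equals $|\mathbf{Tr}((M^TM-I)N)|$, and the Cauchy–Schwarz inequality applies. For $\xi=2$, the triangle inequality bounds it by $\|MNM^T\|_2\le\|M\|_2^2\|N\|_F$.

For (4), take $M=I-P$, where $P$ is the orthogonal projection onto the range of $X_k$. Then $MX=X-X_k$, while $\|Y-Y_k\|_\xi\le\|MY\|_\xi$ because $PY$ has rank at most $k$. ◇

The lemma is deterministic, so $M$ may depend on the samples in any way.

## 3 Linear Time SVD Approximation Algorithm

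### 3.1 The Algorithm

The LinearTimeSVD algorithm samples $c$ columns of $A$ to form $C$. It returns the matrix $H_k$ of the top $k$ left singular vectors of $C$, so that $H_kH_k^TC=C_k$.

### 3.2 Analysis of the Sampling Step

The following is Theorem 4 of [7], with the same constants.

**Theorem 2.** *In the setting of Theorem 1, let $\epsilon>0$. The bound*
$$\|A-H_kH_k^TA\|_\xi^2\le\|A-A_k\|_\xi^2+\epsilon\|A\|_F^2$$
*holds in expectation if $c\ge4\kappa/(\beta\epsilon^2)$, and with probability at least $1-\delta$ if $c\ge4\kappa\eta^2/(\beta\epsilon^2)$.*

*Proof:* Let $M=I-H_kH_k^T$ and $M'=I-P$, where $P$ is the orthogonal projection onto the range of $A_k$. By (3), the optimality of $C_k$, and (3) again,
$$\|MA\|_\xi^2\le\|MC\|_\xi^2+\tau+\sqrt\kappa f\le\|M'C\|_\xi^2+\tau+\sqrt\kappa f\le\|M'A\|_\xi^2+2\sqrt\kappa f.$$
Since $M'A=A-A_k$, both claims follow from Theorem 1. ◇

## 4 Constant Time SVD Approximation Algorithm

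### 4.1 The Algorithm

Figure 2 restates the algorithm of [7], with its probabilities and threshold unchanged.

> **ConstantTimeSVD Algorithm**
>
> **Input:** a nonzero $A\in\mathbb R^{m\times n}$, positive integers $c,w,k$, an accuracy $\epsilon>0$, and a norm $\xi$.
>
> 1. Form $C$ by sampling $c$ columns of $A$ with $p_i=|A^{(i)}|^2/\|A\|_F^2$.
> 2. Form $W$ by sampling $w$ rows of $C$ with $q_j=|C_{(j)}|^2/\|C\|_F^2$.
> 3. Compute $W^TW=\sum_{t=1}^c\sigma_t^2(W)\,z^t(z^t)^T$, with the $z^t$ orthonormal.
> 4. Put $\gamma=\epsilon/(100\kappa)$. Let $\ell$ be the number of $t\le k$ with $\sigma_t^2(W)\ge\gamma\|W\|_F^2$.
>
> **Output:** $\sigma_t(W)$ and $z^t$ for $t\le\ell$. These describe the matrix $\tilde H\in\mathbb R^{m\times\ell}$ with columns $Cz^t/\sigma_t(W)$.

*Figure 2: The ConstantTimeSVD algorithm. If $\ell=0$, then $\tilde H\tilde H^T=0$.*

The three-pass implementation in [7], which stores neither $C$ nor $\tilde H$, applies as before. Our concern is the error bound.

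### 4.2 Statement of Theorem 3

**Theorem 3.** *Let $\epsilon>0$, $\delta\in(0,1)$, and $\eta=1+\sqrt{8\log(2/\delta)}$. Run the* ConstantTimeSVD *algorithm with*
$$c,\,w\ \ge\ 900\,\kappa^{4/3}\eta^2/\epsilon^2,$$
*where $\kappa=k$ for $\xi=F$ and $\kappa=1$ for $\xi=2$. Then, with probability at least $1-\delta$,*
$$\|A-\tilde H\tilde H^TA\|_\xi^2\le\|A-A_k\|_\xi^2+\epsilon\|A\|_F^2. \tag{5}$$

Theorem 5 of [7] asserts (5), with the same $\eta$, for $c,w=\Omega(\kappa^2\eta^2/\epsilon^4)$. Theorem 3 implies this with constant $900$ for $\epsilon\le1$, and with constant $900\epsilon_0^2$ on any range $\epsilon\le\epsilon_0$. The degenerate case of unbounded $\epsilon$ is settled in Section 5.

### 4.3 Proof of Theorem 3

Scaling $A$ by a positive number does not change $\tilde H$, so assume $\|A\|_F=1$. By Theorem 1, $\|C\|_F=\|W\|_F=1$ as well, and hence $\tau=0$ in every use of Lemma 1 below. Put
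$$E=C^TC-W^TW,\qquad \theta=\max\{\|AA^T-CC^T\|_F,\ \|E\|_F\}.$$
We bound the error in terms of $\theta$ for every outcome of the sampling, and use probability only at the end.

Let $Z=[z^1\cdots z^\ell]$ and $T=\mathbf{diag}(1/\sigma_1(W),\dots,1/\sigma_\ell(W))$. Then $\tilde H=CZT$ and $\|T\|_2^2\le1/\gamma$. Define the symmetric matrices
$$G=ZT^2Z^T,\qquad Q=I-ZZ^T.$$
Since the columns of $Z$ are orthonormal eigenvectors of $W^TW$,
$$GW^TW=I-Q,\qquad GQ=0,\qquad WQ=W-W_\ell. \tag{6}$$
The two multipliers in (1) are
$$L=I-CGC^T=I-\tilde H\tilde H^T,\qquad R=I-GC^TC=Q-GE.$$
They satisfy $LC=CR$, and the left side of (5) is $\|LA\|_\xi^2$.

First, we bound the cost of applying Lemma 1 to $L$ and $R$.

**Lemma 2.** *Both $\mu(L)$ and $\mu(R)$ are at most $\sqrt\kappa+\theta^2/\gamma^2$.*

*Proof:* Since $GQ=QG=0$,
$$R^TR=I-ZZ^T+(GE)^T(GE),\qquad\text{where}\quad\|GE\|_F\le\theta/\gamma.$$
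For $L$, take an SVD $\tilde H=U\Sigma V^T$ with $U\in\mathbb R^{m\times\ell}$; this is possible because $\ell\le\operatorname{rank}W\le\operatorname{rank}C\le m$. Then
$$L^TL=I-UU^T+U(\Sigma^2-I)^2U^T.$$
Since $TZ^TW^TWZT=I$,
$$\|\Sigma^2-I\|_F=\|\tilde H^T\tilde H-I\|_F=\|TZ^TEZT\|_F\le\theta/\gamma.$$
In both cases (2) applies with $\|D\|_F\le\theta^2/\gamma^2$. ◇

Second, we compute the error on the small matrix.

**Lemma 3.** $\ \|WR\|_\xi^2\le\|W-W_k\|_\xi^2+\kappa\gamma+\theta^2/\gamma.$

*Proof:* By (6), $GW^TWQ=0$ and $GW^TWG=G$. Substituting $R=Q-GE$ therefore gives
$$(WR)^T(WR)=(WQ)^T(WQ)+EGE .$$
The matrix $EGE$ is positive semidefinite, with trace $\|TZ^TE\|_F^2\le\theta^2/\gamma$. Taking traces if $\xi=F$, and spectral norms if $\xi=2$, yields
$$\|WR\|_\xi^2\le\|W-W_\ell\|_\xi^2+\theta^2/\gamma.$$
Finally, $\sigma_t^2(W)<\gamma$ for $\ell<t\le k$, so $\|W-W_\ell\|_\xi^2\le\|W-W_k\|_\xi^2+\kappa\gamma$. ◇

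We now follow the chain from the introduction. Apply (3) first with $(M,X,Y)=(L,A,C)$ and then with $(M,X,Y)=(R^T,C^T,W^T)$:
$$\|LA\|_\xi^2\ \le\ \|LC\|_\xi^2+\mu(L)\theta\ =\ \|CR\|_\xi^2+\mu(L)\theta\ \le\ \|WR\|_\xi^2+(\mu(L)+\mu(R))\theta.$$
Apply (4) to the same two pairs $(X,Y)$, in the opposite order:
$$\|W-W_k\|_\xi^2\ \le\ \|C-C_k\|_\xi^2+\sqrt\kappa\,\theta\ \le\ \|A-A_k\|_\xi^2+2\sqrt\kappa\,\theta.$$
Together with Lemmas 2 and 3, these give
$$\|A-\tilde H\tilde H^TA\|_\xi^2\le\|A-A_k\|_\xi^2+4\sqrt\kappa\,\theta+\frac{\theta^2}{\gamma}+\frac{2\theta^3}{\gamma^2}+\kappa\gamma. \tag{7}$$

It remains to bound $\theta$. Apply Theorem 1, with $\beta=1$ and failure probability $\delta/2$, to $A$ and then, conditionally on $C$, to $C^T$. With probability at least $1-\delta$,
$$\theta\le\frac{\eta}{\sqrt{\min(c,w)}}\le\frac{\epsilon}{30\,\kappa^{2/3}}.$$
Since $\gamma=\epsilon/(100\kappa)$ and $\kappa\ge1$, the last four terms of (7) then sum to at most
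$$\left(\frac2{15}+\frac19+\frac{20}{27}+\frac1{100}\right)\epsilon=\left(\frac{133}{135}+\frac1{100}\right)\epsilon<\epsilon.$$
This proves Theorem 3. ◇

## 5 Discussion and Conclusion

The shorter proof and the smaller sample have the same cause. Let $\Delta=\tilde H^T\tilde H-I$, so that $\|\Delta\|_F\le\theta/\gamma$. In [7], replacing $\tilde H\tilde H^T$ by a projection contributes a term of order $\|\Delta\|_\xi^2/\epsilon$ to the bound, which leads to the requirement $\theta=O(\epsilon\gamma)$. In our argument $\|\Delta\|_F^2$ enters only through $\mu(L)$, and so it is multiplied by the sampling error $\theta$. Thus $\Delta$ need not be small. At the sample sizes of Theorem 3, all that we establish about it is $\|\Delta\|_F\le\frac{10}{3}\kappa^{1/3}$.

Theorem 5 of [7] is worded for all $\epsilon>0$, although the zero matrix already meets its error bound when $\epsilon\ge1$. For the spectral norm, Theorem 3 covers this whole range with one constant. Indeed, take $\epsilon_0=100$; for $\epsilon>100$ we have $\gamma>1$ and $\ell=0$, so (5) is trivial.

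For the Frobenius norm, the $\Omega(\cdot)$ in [7] has to be read in the usual way, with $\epsilon$ bounded, because the statement is otherwise false. To see this, let $t$ be a positive integer and take
$$\epsilon=t^2,\qquad m=n=c=w=k=8t^3,\qquad\delta=5^{-k},\qquad A=\tfrac1{\sqrt2}\,\mathbf{diag}(1,1,0,\dots,0).$$
Here $k^2\eta^2/\epsilon^4=O(t)$, so $c$ and $w$ exceed any fixed multiple of it for large $t$. With probability at least $4^{-k}>\delta$, each nonzero column of $A$ is drawn $k/2$ times and the first row of $C$ is then drawn exactly $t^2$ times. In that event $\sigma_2^2(W)=t^2/k=100\gamma$, $\ell=2$, and $(\tilde H\tilde H^T)_{11}=4t$. The squared error is at least $(4t-1)^2/2>\epsilon$, while $A_k=A$. Theorem 3 itself holds for every $\epsilon>0$.

For the spectral norm, the sample sizes in Theorems 2 and 3 agree up to a constant factor. For the Frobenius norm they differ by a factor of order $k^{1/3}$. This factor comes only from the cubic term in (7), since the other terms are $O(\epsilon)$ as soon as $\theta=O(\epsilon/\sqrt k)$. We leave open whether $O(k\eta^2/\epsilon^2)$ rows and columns suffice for the ConstantTimeSVD algorithm when $\epsilon\le1$.
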